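# On the Ordering of Weight Functions in Modal Local Polynomial Regression with a Tuned Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weight function in modal local polynomial regression affects the asymptotic mean squared error through a variance factor, which also depends on a response bandwidth. We ask which weight function is better when each is given its best bandwidth. Consider positive symmetric unimodal error densities $g$ for which $-xg(x)/g'(x)$ is concave in $x^2$, a class containing the $t$, logistic and Laplace densities. Throughout this class, the bisquare weight never beats the normal weight, and the normal weight never beats a $t$ density. Relative to the normal weight, the efficiency of the bisquare lies between $0.794\ldots$ and $1$, and that of the Cauchy density lies between $1$ and $1.311\ldots$. All four bounds are sharp. The order is reversed for normal errors with sufficiently wide contamination.

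**Keywords and Phrases:** Asymptotic Relative Efficiency, Local Polynomial, Modal Regression, Redescending M-estimator, Tuning Constant.

**AMS Classification:** 62G08; 62G20; 62G35.

## 1 Introduction

Let the regression model

$$Y=m(X)+\varepsilon \tag{1.1}$$

have a symmetric error $\varepsilon$, independent of $X$, with density $g$. Yao, Lindsay and Li (2012) estimate $m$ by a local polynomial fit in which squared error is replaced by a normal density. The bandwidth $h_2$ of that density is chosen to minimize the asymptotic variance. Song, Wang and Yao (2009) (SWY) allow a general weight function $W$ and ask whether some $W$ improves on the normal one. They recommend a smoothed bisquare, whose variance factor in their plot lies below that of the normal weight at each bandwidth.

A comparison at equal bandwidths depends on how the two functions happen to be scaled, and tuning $h_2$ removes this dependence. This suggests the following question. After $h_2$ has been tuned, can one weight function be better than another for a whole nonparametric class of errors, and by how much?

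Robust weight functions are usually compared at a fixed normal efficiency, as in Holland and Welsch (1977). The closest theoretical work is that of Yamasaki and Tanaka (2019). They show that the bisquare is the optimal nonnegative kernel in modal linear regression when the response bandwidth tends to zero, and that heavy-tailed kernels do poorly there. Another line of work estimates or selects the loss from the data; see Chichignoud and Lederer (2014), Feng, Kao, Xu and Samworth (2024), Miao, Zheng, Wang and Jiang (2026), and Young, Shah and Samworth (2026). For rank tests, efficiencies have been ordered through the shapes of score functions and densities by van Zwet (1964), Gastwirth (1970) and Capéraà (1988). Sharp bounds for pairs of rank tests are given by Hodges and Lehmann (1961) and Hallin, Swan and Verdebout (2013). Those comparisons involve no tuning constant. We know of no corresponding ordering for tuned redescending M-estimators.

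We obtain such an ordering, with sharp constants, when $-xg(x)/g'(x)$ is concave in $x^2$. For these errors the normal weight can be improved, but by moving toward heavier tails and away from the bisquare. All results concern the asymptotic variance factor at its best bandwidth. We do not study the estimation of that bandwidth.

Section 2 defines the tuned variance factor, and Section 3 states the main results. Section 4 applies them to the choice of $W$ and shows that the condition on $g$ cannot be dropped. The proofs are in Section 5.

## 2 Modal Local Polynomial and the Tuned Variance Factor

The estimator maximizes

$$\sum_{i=1}^nK_{h_1}(X_i-x_0)\,W_{h_2}\Big(Y_i-\sum_{j=0}^p\beta_j(X_i-x_0)^j\Big) \tag{2.1}$$

over $\beta$, where $W_h(x)=W(x/h)/h$. By Theorem 3.1 of SWY, and under its regularity conditions, the asymptotic bias does not depend on $W$ or $h_2$. The asymptotic variance depends on them only through $V_W(h_2)/n$, where

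$$V_W(h)=\frac{h^2E[W'(\varepsilon/h)^2]}{[EW''(\varepsilon/h)]^2}. \tag{2.2}$$

This is their factor $hG(h)/F^2(h)$. We take (2.2) as a definition whenever $W'$ is locally absolutely continuous, and we put

$$e_W(g)=\sup_{h>0}\frac1{V_W(h)}\in(0,\infty].$$

The ratio of two values of $e$ is an asymptotic relative efficiency, that is, an inverse ratio of the sample sizes giving the same asymptotic mean squared error.

We use the following basic conditions.

**(g0)** $g$ is even, positive and continuous, with a continuous derivative $g'<0$ on $(0,\infty)$.

**(w0)** $W'(x)=-xw(x^2)$, where $w\ge0$ is continuous, nonincreasing and nonconstant on $[0,\infty)$, and $1/w$ is convex on $\{w>0\}$.

We call $w$ the *profile* of $W$. It is the weight that reweighted least squares assigns to a squared residual. Condition (w0) implies that $w$ is locally absolutely continuous and that $w(t)\le C/(1+t)$. Two weight functions are *equivalent* if their profiles satisfy $w_1(t)=cw_2(at)$ with $a,c>0$. Equivalent weights have the same $e_W$.

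The error density has a profile as well:

$$w_g(t)=-\frac{g'(\sqrt t)}{\sqrt t\,g(\sqrt t)},\qquad t>0.$$

It is constant exactly when $g$ is normal. Let $dM(t)=t^{1/2}g(\sqrt t)\,dt$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(M)$. Then

$$\|1\|^2=\sigma^2=E\varepsilon^2,\qquad \langle1,w_g\rangle=1,\qquad \|w_g\|^2=I(g),$$

where $I(g)$ is the Fisher information. Both $\sigma^2$ and $I(g)$ may be infinite. Writing $w^h(t)=w(t/h^2)$ and integrating by parts in (2.2), we get

$$\frac1{V_W(h)}=\frac{\langle w^h,w_g\rangle^2}{\|w^h\|^2}. \tag{2.3}$$

The boundary terms vanish because $xg(x)\to0$. By monotone convergence, $V_W(h)\to\sigma^2$ as $h\to\infty$, and we set $V_W(\infty)=\sigma^2$.

Formula (2.3) gives the classical bound $e_W(g)\le I(g)$; see Huber (1964). Under normal errors every $W$ therefore has $e_W=1/\sigma^2$. In particular, the weight sought at the end of Section 4 of SWY, one that beats least squares under normal errors, does not exist. Tuned weights can differ only away from the normal.

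## 3 Comparison of Weight Functions and Main Results

For $\lambda\ge-1$, let $W_\lambda$ have the profile

$$w_\lambda(t)=(1-\lambda t)_+^{1/\lambda},\qquad w_0(t)=e^{-t},$$

and write $V_\lambda$ and $e_\lambda$ for its factors. Up to equivalence:

- $W_1$ is the bisquare $(1-x^2)_+^2$ of SWY;
- $W_{1/2}$ gives Tukey's biweight estimator;
- $W_0$ is the normal density;
- $W_{-2/(\nu+3)}$ is the $t_\nu$ density;
- $W_{-1}(x)=-\log(1+x^2)$ corresponds to the Cauchy loss.

The members with $\lambda\le0$ belong to the family of Barron (2019).

Let $L_\lambda(y)=(y^\lambda-1)/\lambda$ and $L_0(y)=\log y$. In the spirit of Borell (1975), call $f\ge0$ *$\lambda$-concave* if $L_\lambda\circ f$ is concave on $\{f>0\}$, and define *$\lambda$-convex* similarly. For $\lambda<\lambda'$ the map $L_{\lambda'}\circ L_\lambda^{-1}$ is increasing and convex. Hence

$$\lambda'\text{-concave}\Rightarrow\lambda\text{-concave},\qquad \lambda\text{-convex}\Rightarrow\lambda'\text{-convex}. \tag{3.1}$$

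The profile $w_\lambda$ is both $\lambda$-concave and $\lambda$-convex. Every profile in (w0) is $(-1)$-concave.

The first theorem says that $W_\lambda$ beats $W$ whenever the profiles of $W$ and of the error bend away from $w_\lambda$ in opposite directions.

**Theorem 3.1.** *Assume (g0) and (w0), and let $\lambda\ge-1$. Suppose that $w$ is $\lambda$-concave, and that $w_g$ is nonincreasing and $\lambda$-convex.*

*(a) For every $h\in(0,\infty)$ there is $h'\in(0,\infty]$ such that*

$$V_\lambda(h')\le\frac{V_W(h)}{2-\rho^2},$$

*where $\rho$ is the correlation between $\varepsilon\,w(\varepsilon^2/h^2)$ and $\varepsilon\,w_\lambda(\varepsilon^2/h'^2)$. In particular, $e_W(g)\le e_\lambda(g)$.*

*(b) If $g$ is not normal, $I(g)<\infty$, and $W$ is not equivalent to $W_\lambda$, then $e_W(g)<e_\lambda(g)$.*

Taking $\lambda=0$ gives an optimality property of the original normal weight. If $w_g$ is nonincreasing and log-convex, the normal weight is best among all weights in (w0) with a log-concave profile. These include every $(1-x^2)_+^k$ with $k>1$. They also include Andrews' sine estimator, whose profile on $[0,\pi^2]$ is $\prod_{j\ge1}(1-t/(j\pi)^2)$.

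SWY use the labels (g1) and (g2) for symmetry, unimodality, finite variance and two bounded derivatives. We add two shape conditions.

**(g3)** $1/w_g$ is concave on $(0,\infty)$; that is, $-xg(x)/g'(x)$ is concave in $x^2$.

**(g4)** $tw_g(t)$ is nondecreasing; that is, $-xg'(x)/g(x)$ is nondecreasing for $x>0$.

A positive concave function on $(0,\infty)$ is nondecreasing, and its ratio to $t$ is nonincreasing. So (g3) implies that $w_g$ is nonincreasing and $(-1)$-convex, and it implies (g4). Condition (g4) also holds for every log-concave $g$ in (g0). Theorem 3.1 and (3.1) now give the ordering.

**Corollary 3.1.** *Under (g0) and (g3), $e_\lambda(g)$ is nonincreasing in $\lambda\in[-1,\infty)$, and $e_W(g)\le e_{-1}(g)$ for every $W$ satisfying (w0). If $g$ is not normal and $I(g)<\infty$, then $e_\lambda(g)$ is strictly decreasing, and $W_{-1}$ is the only maximizer in (w0) up to equivalence.*

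The next theorem measures how far $W_\lambda$ can be from the normal weight. For $k>0$ and $a\ge1$, define

$$c(1/k)=\frac{\Gamma(k+1)\Gamma(k+\frac54)}{\Gamma(k+\frac12)\Gamma(k+\frac74)},\qquad c(-1/a)=\frac{\Gamma(a-\frac34)\Gamma(a+\frac12)}{\Gamma(a)\Gamma(a-\frac14)}.$$

**Theorem 3.2.** *(a) Under (g0) and (g4),*

$$e_\lambda(g)\ge c(\lambda)e_0(g)\quad(\lambda>0),\qquad e_\lambda(g)\le c(\lambda)e_0(g)\quad(-1\le\lambda<0).$$

*(b) The densities $g_\delta(x)\propto\exp\{-(\delta+x^2)^{1/4}\}$, $\delta>0$, satisfy (g0)–(g4). For each nonzero $\lambda\ge-1$, the ratio $e_\lambda(g_\delta)/e_0(g_\delta)$ tends to $c(\lambda)$ as $\delta\to0$.*

*(c) Under (g0) alone, for every $k>0$,*

$$e_{1/k}(g)\ge\frac{\Gamma(k+1)^2}{\Gamma(k+\frac14)\Gamma(k+\frac74)}\,e_0(g).$$

Thus, under (g0) and (g3) with $I(g)<\infty$, the ratio $e_\lambda/e_0$ lies between $1$ and $c(\lambda)$, and neither bound can be improved. The value $1$ is attained at the normal density. The value $c(\lambda)$ is approached as the error density develops a square-root cusp at its mode.

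We do not claim that (c) is sharp, and we do not know whether (a) holds without (g4).

## 4 Weight Function Selection

### 4.1 Error Distributions

Condition (g3) holds whenever

$$w_g(t)=a_0+\int_{[0,\infty)}\frac{\pi(ds)}{s+t} \tag{4.1}$$

for some $a_0\ge0$ and a positive measure $\pi$. Indeed, the Cauchy–Schwarz inequality then gives $2(w_g')^2\le w_gw_g''$, which is the concavity of $1/w_g$. The following densities satisfy (g3).

- The $t_\nu$ density, for which $w_g(t)=(\nu+1)/(\nu+t)$.
- The logistic density, for which $w_g(t)=\sum_{j\ge1}4/\{t+(2j-1)^2\pi^2\}$. The hyperbolic secant density is similar.
- The densities proportional to $\exp(-|x|^q)$ with $0<q\le2$, including the Laplace. Here $1/w_g(t)=t^{1-q/2}/q$.

Profiles add when densities are multiplied, so normalized products of densities satisfying (4.1) are also covered.

### 4.2 Comparison with the Normal Weight

For errors satisfying (g0) and (g3) with finite information, the sharp bounds are as follows, rounded to four decimals.

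| Weight function | $\lambda$ | $\inf_g e_\lambda/e_0$ | $\sup_g e_\lambda/e_0$ |
|---|---|---|---|
| Bisquare $(1-x^2)_+^2$ | $1$ | 0.7949 | 1 |
| Tukey $(1-x^2)_+^3$ | $1/2$ | 0.8671 | 1 |
| $t_3$ density | $-1/3$ | 1 | 1.1706 |
| Cauchy density | $-1/2$ | 1 | 1.3110 |
| $-\log(1+x^2)$ | $-1$ | 1 | 2.6221 |

Every $t$ density is therefore a weight function of the kind SWY asked for. After tuning, it has a strictly smaller variance factor than the normal weight at every non-normal error of this class. It also retains a monotone algorithm. Since $w$ is nonincreasing, $W(\sqrt t)$ is convex, and this is the ascent condition for reweighted least squares in Yamasaki and Tanaka (2019).

No weight can improve on $W_{-1}$ at every error of the class, because $e_{-1}(g)=I(g)$ for all $t$ errors. At a particular error, a weight outside (w0), such as Huber's, may do better.

SWY make the bisquare twice differentiable by a quintic patch of width $\eta$ at each end of its support. Theorem 3.1 is applied here to the unpatched bisquare, but its conclusion survives a narrow patch. The patch changes $W'$ by $O(\eta)$ on a set of length $O(\eta)$, where $g(hx)$ is smallest over the support. Hence $\|w^h\|$ is perturbed in relative terms by $O(\eta^{3/2})$, uniformly in $h$, and so is the direction of $w^h$ in $L^2(M)$. By (2.3), $e_W^{1/2}$ changes by $O(\eta^{3/2})I(g)^{1/2}$. For each fixed non-normal $g$ in the class, the patched bisquare thus loses to the normal weight when $\eta$ is small enough.

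### 4.3 Contaminated Normal Errors

Some shape condition on $g$ is needed, even among normal scale mixtures. Let $\phi$ be the standard normal density, fix $0<\alpha<1$, and put

$$f_\tau(x)=(1-\alpha)\phi(x)+\alpha\tau^{-1}\phi(x/\tau),\qquad J_\lambda=\int_{-\infty}^\infty x^2w_\lambda(x^2)^2dx .$$

**Theorem 4.1.** *For each $\lambda>-2/3$, as $\tau\to\infty$,*

$$\frac{1-\alpha}{e_\lambda(f_\tau)}=1+14\left\{\frac{\alpha J_\lambda}{8\sqrt{2\pi}\,(1-\alpha)\tau}\right\}^{4/7}(1+o(1)).$$

*Consequently, if $-2/3<\lambda<\lambda'$, then $e_{\lambda'}(f_\tau)>e_\lambda(f_\tau)$ for all sufficiently large $\tau$.*

The range $\lambda>-2/3$ is exactly the one in which $W_\lambda$ can be normalized to a density. Among these densities, widely separated contamination reverses every comparison of Corollary 3.1, although the relative advantage tends to zero with $1/\tau$.

## 5 Proofs of the Main Results

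For bounded $f\in L^2(M)$, put $D(f)=\|f\|^2-2\langle f,w_g\rangle$. This is the score matching objective used by Feng et al. (2024). By (2.3),

$$1/V_W(h)=\max_{c>0}\{-D(cw^h)\}. \tag{5.1}$$

The proofs of Theorems 3.1 and 3.2 both compare functions that cross twice, a device familiar from Karlin and Novikoff (1963). The bandwidth supplies the free parameter needed to match the second crossing.

**Proof of Theorem 3.1(a).** Rescaling $w$ preserves the hypotheses, so take $h=1$. Let $c=\langle w,w_g\rangle/\|w\|^2>0$. Then

$$\langle cw-w_g,w\rangle=0,\qquad -D(cw)=\|cw\|^2=1/V_W(1). \tag{5.2}$$

Write $\{w>0\}=[0,T)$ with $T\le\infty$. Put $P=L_\lambda(w_g)$ on $(0,\infty)$ and $Q=L_\lambda(cw)$ on $[0,T)$. Then $P$ is convex and nonincreasing, and $Q$ is concave.

We construct a nonincreasing affine function $\ell$ that lies between $P$ and $Q$ on $(0,T)$ and below $P$ on $[T,\infty)$.

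If $cw=w_g$ on $(0,T)$, then continuity and $w_g>0$ force $T=\infty$. In this case $P=Q$ is affine, and we take $\ell=P$.

Otherwise, by (5.2), $Q-P$ takes both signs on $(0,T)$. Since $Q-P$ is concave, the set $\{Q>P\}$ is an interval $(t_1,t_2)\ne(0,\infty)$. If $T<\infty$, then $cw(T)=0<w_g(T)$, so $t_2<T$. Hence $P=Q$ at each endpoint lying in $(0,\infty)$. If $t_1=0$, then $P(0):=P(0+)\le Q(0)<\infty$.

*Case $t_2<\infty$.* Let $\ell$ extend the chord of $P$ over $[t_1,t_2]$. By convexity, $P\le\ell$ on this interval and $P\ge\ell$ off it. The concave function $Q-\ell$ vanishes at $t_2$. It also vanishes at $t_1$ if $t_1>0$, and it is nonnegative there if $t_1=0$. So $Q\ge\ell$ on the interval and $Q\le\ell$ off it.

*Case $t_2=\infty$.* Now $T=\infty$ and $t_1>0$. Let $\ell$ pass through $(t_1,P(t_1))$ with the limiting slope of $P$ at infinity, which is nonpositive. Every slope of $P$ is at most this value. Every slope of $Q$ is at least this value, since $Q>P$ on $(t_1,\infty)$. Thus $P\le\ell\le Q$ to the right of $t_1$, and $Q\le\ell\le P$ to the left.

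Write $\ell(t)=\ell_0-bt$ with $b\ge0$. We check that $1+\lambda\ell_0>0$. This is clear if $\ell=P=Q$, or if $t_1=0$, because then $\ell_0=L_\lambda(w_g(0+))$ with $w_g(0+)$ positive and finite. Suppose that $t_1>0$, so that $Q\le\ell\le P$ near zero.

For $\lambda\ge0$ the claim follows from $\ell_0\ge Q(0)$. For $\lambda<0$ we have $1+\lambda\ell\ge w_g^\lambda>0$ near zero, and hence $1+\lambda\ell_0\ge0$. Equality would give $w_g(t)\ge Ct^{1/\lambda}\ge C/t$ near zero, for some $C>0$. This contradicts

$$\int_0^1w_g(t)\,dt=2\log\{g(0)/g(1)\}<\infty .$$

We may therefore define

$$\tilde w(t)=(1+\lambda\ell(t))_+^{1/\lambda}=\tilde c\,w_\lambda(t/h'^2),\qquad \tilde c>0,\quad h'\in(0,\infty],$$

with $\tilde w=e^{\ell}$ when $\lambda=0$. At every $t>0$, the value $\tilde w(t)$ lies between $cw(t)$ and $w_g(t)$. It follows that $\tilde w\in L^2(M)$, since $\tilde w$ is bounded, $w\in L^2(M)$, and $\int_1^\infty w_g^2\,dM\le w_g(1)$. It also follows that

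$$D(cw)-D(\tilde w)=\|cw-\tilde w\|^2+2\int(cw-\tilde w)(\tilde w-w_g)\,dM\ge\|cw-\tilde w\|^2 .$$

The last quantity is at least $(1-\rho^2)\|cw\|^2$, where $\rho=\langle w,\tilde w\rangle/(\|w\|\|\tilde w\|)$ is the correlation in the statement. By (5.1) and (5.2),

$$1/V_\lambda(h')\ge-D(\tilde w)\ge(2-\rho^2)/V_W(1).$$

This holds also for $h'=\infty$, and $1/V_\lambda(\infty)\le e_\lambda(g)$. Taking the supremum over $h$ completes the proof. □

**Proof of Theorem 3.1(b).** The function $h\mapsto1/V_W(h)$ is continuous. It tends to zero as $h\to0$. Indeed, for any $\delta>0$,

$$\frac{\langle w^h,w_g\rangle}{\|w^h\|}\le\|w_g1_{(0,\delta]}\|+\|w_g\|\,\frac{\|w^h1_{(\delta,\infty)}\|}{\|w^h\|}.$$

The first term is small with $\delta$ because $I(g)<\infty$. The last ratio is $O(h^{1/2})$, because its numerator is $O(h^2)$ and its denominator is at least a constant times $h^{3/2}$.

So either $e_W(g)$ is attained at a finite $h$, or $\sigma^2<\infty$ and $e_W(g)=1/\sigma^2$. In the first case, part (a) gives strict inequality, since $\rho=1$ would make $W$ equivalent to $W_\lambda$.

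In the second case it suffices to show that $e_\lambda(g)>1/\sigma^2$. Put $d_h(t)=1-w_\lambda(t/h^2)$. Then $0\le d_h\le1$, $h^2d_h(t)\le Ct$, and $h^2d_h(t)\to t$ as $h\to\infty$. Taking $c=1/\sigma^2$ in (5.1) gives

$$\frac1{V_\lambda(h)}\ge\frac1{\sigma^2}-\frac{A_h}{\sigma^4},\qquad A_h=\int d_h\,(d_h-2+2\sigma^2w_g)\,dM .$$

If $\int t\,dM<\infty$, dominated convergence gives $h^2A_h\to2\int t(\sigma^2w_g-1)\,dM$. This limit is negative, because $\sigma^2w_g-1$ is nonincreasing and nonconstant and has $M$-integral zero.

If $\int t\,dM=\infty$, then $w_g(t)\to0$, since otherwise $g$ would have subgaussian tails. The bracket in $A_h$ is then at most $-1/2$ for all large $t$, uniformly in $h$. Fatou's lemma gives $h^2A_h\to-\infty$.

In both situations $A_h<0$ for large $h$. □

**Proof of Theorem 3.2.** We treat two pairs of profiles $(u,w)$ together. In each, $w(t)=E\,u(t/Z)$ for a positive random variable $Z$.

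- **Pair A:** $u(t)=(1-t)_+^k$ and $w(t)=e^{-t}$, where $Z$ is standard gamma with shape $k+1$.
- **Pair B:** $u(t)=e^{-t}$ and $w(t)=(1+t)^{-a}$, where $1/Z$ is standard gamma with shape $a\ge1$.

Write $e_u$ and $e_w$ for the corresponding values of $e_W(g)$.

*Step 1: a family of bounds.* For $1/2\le\gamma\le3/4$, let

$$R_\gamma(t)=\frac{E[Z^{-\gamma}u(t/Z)^2]}{w(t)^2},\qquad r_\gamma=\frac{\int_0^\infty R_\gamma w^2t^{2\gamma-1}dt}{\int_0^\infty w^2t^{2\gamma-1}dt}=EZ^\gamma\,\frac{\int_0^\infty u^2t^{2\gamma-1}dt}{\int_0^\infty w^2t^{2\gamma-1}dt}.$$

We may assume that $e_u<\infty$. By (2.3), $\langle w,w_g\rangle\le e_u^{1/2}E\|u(\cdot/Z)\|$. The Cauchy–Schwarz inequality then yields

$$\langle w,w_g\rangle^2\le e_u\,EZ^\gamma\int R_\gamma w^2\,dM. \tag{5.3}$$

*Step 2: the shape of $R_\gamma$.* For Pairs A and B, respectively,

$$R_\gamma(t)=\frac{e^t}{\Gamma(k+1)}\int_0^\infty\frac{y^{2k}e^{-y}}{(y+t)^{k+\gamma}}\,dy,\qquad R_\gamma(t)=\frac{\Gamma(a+\gamma)}{\Gamma(a)}\,\frac{(1+t)^{2a}}{(1+2t)^{a+\gamma}}.$$

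The first function is strictly log-convex. The derivative of the second has the sign of $(a-\gamma)t-\gamma$. Both are jointly continuous in $(\gamma,t)$ and tend to infinity with $t$.

Beta integrals and the duplication formula give the following values.

| | $EZ^\gamma$ | $R_\gamma(0)$ | $r_\gamma$ |
|---|---|---|---|
| A | $\dfrac{\Gamma(k+1+\gamma)}{\Gamma(k+1)}$ | $\dfrac{\Gamma(k+1-\gamma)}{\Gamma(k+1)}$ | $\dfrac{\Gamma(k+\frac12)}{\Gamma(k+\frac12+\gamma)}$ |
| B | $\dfrac{\Gamma(a-\gamma)}{\Gamma(a)}$ | $\dfrac{\Gamma(a+\gamma)}{\Gamma(a)}$ | $\dfrac{\Gamma(a+\frac12)}{\Gamma(a+\frac12-\gamma)}$ |

In both cases $R_{1/2}(0)=r_{1/2}$. For $\gamma>1/2$, strict log-convexity of $\Gamma$ gives $R_\gamma(0)>r_\gamma$. Since $r_\gamma$ is a weighted mean of $R_\gamma$, the function $R_\gamma$ must first decrease strictly and then increase strictly. Hence

$$\{t>0:R_\gamma(t)<r_\gamma\}=(\tau_1(\gamma),\tau_2(\gamma)),\qquad \tau_1<\tau_2<\infty,$$

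where $\tau_1(1/2)=0$ and $\tau_1(\gamma)>0$ for $\gamma>1/2$. The endpoints are continuous in $\gamma$, by joint continuity and strict monotonicity on the two branches.

Put $\kappa_\gamma=r_\gamma EZ^\gamma$. Because $\Gamma(x+\frac12)/\Gamma(x)$ is increasing, $\kappa_\gamma$ increases with $\gamma$. Moreover, $\kappa_{3/4}=1/c(1/k)$ for Pair A and $\kappa_{3/4}=c(-1/a)$ for Pair B.

*Step 3: proof of (a).* Let $H_\gamma(t)=t^{3/2-2\gamma}g(\sqrt t)$, so that $dM=H_\gamma t^{2\gamma-1}dt$. By (g4), $\log H_\gamma$ is concave in $\log t$.

The difference $H_\gamma(\tau_1(\gamma))-H_\gamma(\tau_2(\gamma))$ is continuous in $\gamma$. It is negative at $\gamma=1/2$, where $\tau_1=0$. It is positive at $\gamma=3/4$, because $g$ is decreasing. Choose $\gamma$ at which it vanishes, and let $H^*$ be the common value.

Then $H_\gamma\ge H^*$ on $(\tau_1,\tau_2)$ and $H_\gamma\le H^*$ elsewhere. By the definition of $r_\gamma$,

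$$\int(R_\gamma-r_\gamma)w^2\,dM=\int_0^\infty(R_\gamma-r_\gamma)(H_\gamma-H^*)\,w^2t^{2\gamma-1}dt\le0 .$$

Now (5.3) gives

$$\langle w,w_g\rangle^2\le\kappa_\gamma e_u\|w\|^2\le\kappa_{3/4}\,e_u\|w\|^2 .$$

Conditions (g0) and (g4) are invariant under rescaling of $g$, so the outer inequality holds for every $w^h$. Thus $e_w\le\kappa_{3/4}e_u$, which is (a).

*Step 4: proof of (c).* Take Pair A and $\gamma=3/4$. The function $R_\gamma-R_\gamma(0)$ changes sign once, from negative to positive, at a point $t^*$. Since $g$ is decreasing and $r_\gamma<R_\gamma(0)$,

$$\int(R_\gamma-R_\gamma(0))w^2\,dM\le g(\sqrt{t^*})\int_0^\infty(R_\gamma-R_\gamma(0))\,w^2t^{1/2}dt\le0 .$$

By (5.3) and rescaling, $e_w\le EZ^{3/4}R_{3/4}(0)\,e_u$, which is (c).

*Step 5: proof of (b).* The profile of $g_\delta$ is $\frac12(\delta+t)^{-3/4}$, so (g3) holds. The other conditions are immediate. Also $g_\delta(0)\to1/4$ as $\delta\to0$.

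For any rescaling $f$ of a profile $w_\lambda$, define

$$A_1(z)=\int_0^zf(t)\,t^{-1/4}dt,\qquad A_2(z)=\int_0^zf(t)^2t^{1/2}dt,\qquad C(f)=\frac{A_1(\infty)^2}{A_2(\infty)}.$$

The number $C(f)$ is finite and invariant under rescaling. We claim that

$$A_1(z)^2\le C(f)A_2(z)\qquad\text{for all }z>0. \tag{5.4}$$

In the variable $y=\log z$, we have $A_1'=\varphi$ and $A_2'=\varphi^2$, where $\varphi(y)=e^{3y/4}f(e^y)$ is log-concave. Where $\varphi>0$, the derivative of $A_1^2/A_2$ has the sign of $2A_2-A_1\varphi$. This expression tends to zero as $y\to-\infty$, and its derivative is $\varphi^2-A_1\varphi'$. That derivative is nonnegative: if $\varphi'>0$, log-concavity gives $A_1\le\varphi^2/\varphi'$. So $A_1^2/A_2$ is nondecreasing, and (5.4) follows.

Write $g_\delta(\sqrt t)=g_\delta(0)\Pr(U>t)$ for a positive random variable $U$. By (5.4) and Jensen's inequality,

$$\langle f,w_{g_\delta}\rangle\le\tfrac12g_\delta(0)\,EA_1(U)\le\tfrac12g_\delta(0)\{C(f)EA_2(U)\}^{1/2}=\tfrac12\{g_\delta(0)C(f)\}^{1/2}\|f\| .$$

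Hence $e_\lambda(g_\delta)\le g_\delta(0)C(w_\lambda)/4$.

For the reverse bound, take $h=\delta^{1/4}$ and substitute $t=h^2y$ in (2.3). This gives

$$\frac1{V_\lambda(h)}=\frac{\left\{\int_0^\infty w_\lambda(y)(\sqrt\delta+y)^{-3/4}y^{1/2}g_\delta(h\sqrt y)\,dy\right\}^2}{4\int_0^\infty w_\lambda(y)^2y^{1/2}g_\delta(h\sqrt y)\,dy},$$

which tends to $C(w_\lambda)/16$ by dominated convergence. Therefore $e_\lambda(g_\delta)\to C(w_\lambda)/16$.

Finally, for either pair, $\int wt^{-1/4}dt=EZ^{3/4}\int ut^{-1/4}dt$. It follows that $C(w)/C(u)=r_{3/4}EZ^{3/4}=\kappa_{3/4}$, which proves (b). □

**Proof of Theorem 4.1.** Let $\xi$ have the $\chi^2_3$ distribution, and put

$$N(h)=Ew_\lambda(\xi/h^2),\qquad S(h)=Ew_\lambda(\xi/h^2)^2,\qquad b=\frac{\alpha}{1-\alpha}.$$

For standard normal errors, $M$ is the law of $\xi$ and $w_g=1$. Treating the two normal components separately in (2.2) gives

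$$(1-\alpha)V_\lambda(h)=\frac{S(h)+b\tau^2S(h/\tau)}{\{N(h)+bN(h/\tau)\}^2}. \tag{5.5}$$

Both $N$ and $S$ are nondecreasing and at most one, and $S/N^2>1$ at every finite $h$. As $h\to0$, we have $S(h)\sim\phi(0)J_\lambda h^3$ and $N(h)\asymp h^3$; the second estimate uses $\lambda>-2/3$. As $h\to\infty$, we have $N(h)\to1$ and

$$S(h)-N(h)^2\sim h^{-4}\operatorname{Var}\xi=6h^{-4}.$$

For $h\ge\tau^{1/2}$, the numerator of (5.5) is at least a constant times $\tau^{1/2}$, while the denominator is bounded. These bandwidths can be ignored.

For $h\le\tau^{1/2}$, we have $N(h/\tau)/N(h)=O(\tau^{-3/2})$ uniformly. With $\theta=b\phi(0)J_\lambda/\tau$, it follows that, uniformly in this range,

$$(1-\alpha)V_\lambda(h)=\frac{S(h)+\theta h^3(1+o(1))}{N(h)^2}\,\{1+O(\tau^{-3/2})\}.$$

This tends to one at $h=\tau^{1/7}$, and it stays bounded away from one on any bounded range of $h$. So the minimizing bandwidth tends to infinity. Along any sequence $h\to\infty$ with $h\le\tau^{1/2}$,

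$$(1-\alpha)V_\lambda(h)-1=(6h^{-4}+\theta h^3)(1+o(1))+O(\tau^{-3/2}).$$

The minimum of $6h^{-4}+\theta h^3$ is $14(\theta/8)^{4/7}$, attained at $h=(8/\theta)^{1/7}$. This proves the expansion.

For each $t>0$, the value $w_\lambda(t)$ decreases with $\lambda$, strictly while it is positive. Hence $J_\lambda$ is strictly decreasing, and the last assertion follows. □
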